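# On Half-integrality of Network Synthesis with Kalmanson Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The network synthesis problem asks for the cheapest edge-capacities that meet prescribed flow-requirements. For integer requirements, Gomory and Hu found a half-integral optimum under uniform cost. Hau, Hirai, and Tsuchimura extended this to tree-metric costs and normal skew-supermodular cut-requirements.

We extend their theorem to Kalmanson metrics, under a condition on the cut-requirement that always holds in their setting and also holds for every proper function. In particular, network synthesis with integer requirements and a Kalmanson cost has a half-integral optimum. Given the cyclic order of the $n$ nodes, one can be found in $O(n^2\log n)$ time. Without the condition, the problem with a normal skew-supermodular requirement and a Kalmanson cost is still polynomially solvable, but its optimal solutions may need exponentially large denominators. We also show that the cut relaxation of survivable network design, with integer capacity bounds, is half-integral on planar graphs whose terminals lie on one face.

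## 1 Introduction

Let $K_V$ be the complete graph on a set $V$ of $n\ge2$ nodes. We write $\delta X$ for the set of edges with exactly one end in $X$, $1_F$ for the incidence vector of $F$, and $x(F):=\sum_{e\in F}x(e)$. Throughout, $f:2^V\to\mathbf Z_+$ satisfies $f(\emptyset)=0$ and $f(X)=f(V\setminus X)$. Put
$$\mathrm{Cover}(f):=\{x\in\mathbf R_+^{E(K_V)}\mid x(\delta X)\ge f(X)\ \ (X\subseteq V)\}.$$
For an edge-cost $a\ge0$, we study the linear program
$$\mathrm{NSP}[f]:\qquad \text{Min. } a\cdot x\quad\text{s.t.}\quad x\in\mathrm{Cover}(f).$$
The *network synthesis problem* (NSP) with flow-requirements $r_{uv}\in\mathbf Z_+$ is the case $f=R$, where $R(X):=\max\{r_{uv}\mid u\in X,\ v\notin X\}$ and $\max\emptyset:=0$. Gomory and Hu [8] proved that NSP with uniform cost has a half-integral optimum.

The function $f$ is *skew-supermodular* if
$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}\quad(X,Y\subseteq V).$$
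It is *normal* if $f(X)+f(Y)-f(X\cup Y)\ge 0$ for all disjoint $X,Y$, and *evenly-normal* if these numbers are moreover even. It is *proper* if $f(X\cup Y)\le\max\{f(X),f(Y)\}$ for all disjoint $X,Y$. The function $R$ is proper. Proper functions are normal, and they are skew-supermodular [18, Proposition 20.18].

Sets $X,Y$ *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$ are all nonempty. A *tree metric* is a nonnegative combination of the vectors $1_{\delta X}$ over a cross-free family. We allow metrics to vanish on distinct points. Hau, Hirai, and Tsuchimura generalized the Gomory–Hu theorem as follows, where $\theta$ is the time for one evaluation of $f$.

**Theorem 1.1** ([9]). *Let $f$ be evenly-normal skew-supermodular, and let $a=\sum_{X\in\mathcal F}l(X)1_{\delta X}$ with $\mathcal F$ cross-free and $l\ge0$. Then $\mathrm{NSP}[f]$ has optimal value $\sum_{X\in\mathcal F}l(X)f(X)$, and it has an integral optimal solution, computable in $O(n\theta+n^2)$ time.*

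Applied to $2f$, this gives half-integrality for normal skew-supermodular $f$. Our aim is to let the members of $\mathcal F$ cross.

Place the nodes on a circle. The $n$ arcs between consecutive nodes are called *gaps*, and $S$ denotes the set of gaps. For distinct $i,j\in S$, the *interval* $I_{ij}$ is the set of nodes passed when going clockwise from $i$ to $j$. Its *ends* are $i$ and $j$. A metric $a$ is a *Kalmanson metric* for this cyclic order if
$$a(pr)+a(qs)\ge\max\{a(pq)+a(rs),\ a(qr)+a(sp)\}\tag{1.1}$$
for all distinct nodes $p,q,r,s$ in cyclic order. By [3, 4], these are exactly the costs of the form
$$a=\sum_{X\in\mathcal F}l(X)1_{\delta X},\qquad \mathcal F\text{ a family of intervals},\quad l\ge0.\tag{1.2}$$
In such a family we identify an interval with its complement.

Every cross-free family of nonempty proper subsets consists of intervals for a suitable order, as one sees by drawing its tree in the plane. So tree metrics are Kalmanson. Other examples are the Euclidean distances between points in convex position in the plane, and the shortest-path distances between nodes on one face of a planar graph. A tree metric has at most $2n-3$ parameters, whereas Kalmanson metrics form a cone of full dimension $\binom n2$.

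We need three more notions.

* Define $d_f(i,j):=f(I_{ij})$ and $d_f(i,i):=0$. If $f$ is normal, then $d_f$ is a metric on $S$.
* The *components* $\mathcal F_1,\dots,\mathcal F_m$ of $\mathcal F$ are the connected components of the graph on $\mathcal F$ that joins crossing pairs. Let $S_h$ be the set of ends of members of $\mathcal F_h$, and let $a_h:=\sum_{X\in\mathcal F_h}l(X)1_{\delta X}$.
* For $C\subseteq S$, let $\partial C$ be the set of nodes having exactly one of their two adjacent gaps in $C$. It has even size. For a metric $a$ and an even set $T\subseteq V$, let $\tau(a,T)$ be the minimum cost of a perfect matching on $T$. This is also the minimum cost of a *$T$-join*, an edge set whose odd-degree nodes are exactly $T$.

In statements on running time, the cyclic order is given, intervals are given by their ends, and costs are scaled to integers. Explicit bounds count arithmetic operations. Our main result is the following.

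**Theorem 1.2.** *Let $f$ be evenly-normal skew-supermodular, and let $a$ be a Kalmanson metric represented as in (1.2). Suppose that, for each $h$, the restriction of $d_f$ to $S_h$ is a tree metric, written as $\sum_{C\in\mathcal C_h}\lambda_h(C)1_{\delta C}$ with $\mathcal C_h$ cross-free on $S_h$ and $\lambda_h\ge0$. Then:*

(1) *The optimal value of $\mathrm{NSP}[f]$ is $\displaystyle\sum_{h=1}^m\sum_{C\in\mathcal C_h}\lambda_h(C)\,\tau(a_h,\partial C)$.*

(2) *$\mathrm{NSP}[f]$ has an integral optimal solution.*

*Such a solution can be found in $O(nk(\theta+\log k)+n^2)$ time, where $k:=\max\{2,|S_1|,\dots,|S_m|\}$.*

This contains Theorem 1.1. If $\mathcal F$ is cross-free, each component is a single set $X$ and has two ends. The hypothesis is then automatic, the component contributes $f(X)l(X)$ to (1), and $k=2$.

The hypothesis is also automatic, for every $\mathcal F$, when $f$ is proper. Three gaps cut $V$ into three intervals, so properness gives
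$$d_f(i,j)\le\max\{d_f(i,i'),d_f(i',j)\}.$$
Hence, for each integer $t\ge1$, the relation $d_f(i,j)<t$ is an equivalence relation on $S$. Let $\Pi_t$ be the set of its classes. The classes for all $t$ form a laminar family, and
$$d_f=\frac12\sum_{t\ge1}\sum_{C\in\Pi_t}1_{\delta C}.\tag{1.3}$$
So $d_f$ is a tree metric on all of $S$. In this case the result takes a simpler form.

**Theorem 1.3.** *Let $f$ be proper and let $a$ be a Kalmanson metric. Then:*

(1) *The optimal value of $\mathrm{NSP}[f]$ is $\displaystyle\frac12\sum_{t\ge1}\sum_{C\in\Pi_t}\tau(a,\partial C)$.*

(2) *$\mathrm{NSP}[f]$ has a half-integral optimal solution, and an integral one if $f$ is evenly-normal.*

*Such a solution can be found in $O(n^2(\theta+\log n))$ time, and in $O(n^2\log n)$ time for NSP.*

For unit cost, $\tau(a,\partial C)=|\partial C|/2$, and (1) becomes the Gomory–Hu value $\frac12\sum_v f(\{v\})$.

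The next theorem describes what happens without the hypothesis on $d_f$. Let $\mathrm{Int}[f]$ be the relaxation of $\mathrm{NSP}[f]$ that keeps only $x\ge0$ and the constraints for intervals.

**Theorem 1.4.** *Consider normal skew-supermodular functions $f$ and Kalmanson metrics $a$ represented as in (1.2).*

(1) *$\mathrm{NSP}[f]$ and $\mathrm{Int}[f]$ have the same optimal value. An optimal solution of $\mathrm{NSP}[f]$ can be found in polynomial time with $O(n^2)$ evaluations of $f$.*

(2) *Suppose that $f$ is evenly-normal, and that $d_f$ is a tree metric on each $S_h$ with $|S_h|\ge6$. Then $\mathrm{NSP}[f]$ has an integral optimal solution.*

(3) *There is a six-node instance with evenly-normal $f$ and no integral optimal solution. For each integer $M\ge1$, there is an instance on $7(M+1)$ nodes with evenly-normal $f$ in which every common denominator of an optimal solution is divisible by $2^{M-1}$.*

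Thus the number six in (2) cannot be raised. Nor can the hypothesis on $d_f$ be dropped in exchange for any fixed denominator.

Section 2 reviews earlier work and gives two applications. Section 3 contains the proofs.

## 2 Related work and application

**Related work.** The closest result is Theorem 1.1. Before it, Frank [6] had proved half-integrality for connectivity augmentation with node-induced costs. After it, Hirai and Nitta [12] solved the integer version of NSP in polynomial time for tree-metric costs and requirements at least two. Their theorem allows odd requirements and is not implied by ours.

Condition (1.1) comes from the traveling salesman problem. Kalmanson [14] showed that it makes the tour along the circle optimal; see also [5]. This tour is our solution for the constant requirement two. Klinz and Woeginger [17] solved the Steiner tree problem for Kalmanson costs by dynamic programming. On the polyhedral side, Kerivin and Mahjoub [16] proved that the cut relaxation of survivable network design is integral on series-parallel graphs when $r_{uv}=\min\{r_u,r_v\}$ with all $r_u$ even. On general graphs the cut relaxation is not half-integral [13].

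Several of our tools are known.

* Planar duality between connectivity and separation problems with terminals on one face appears, for example, in Pal [19].
* Mapping a metric non-expansively into a tree (Lemma 3.3) is a standard step in multiflow theory; see Karzanov [15] and Hirai [10].
* The rounding in the proof of Theorem 2.1 is of the kind used for dual multiflow problems and for convex functions on trees; see Hirai [11].
* The first half of Lemma 3.5 is the parsimonious property of Goemans and Bertsimas [7] and of Bertsimas and Teo [1].
* The gluing in Lemma 3.6 develops the argument of [9], which corresponds to the case where every cell is a triangle.

What makes these tools applicable here is the passage from $f$ to the metric $d_f$, combined with the uncrossing of edges in Lemma 3.1.

**Application to planar networks.** Theorem 1.1 does not allow capacity bounds. In fact, lower bounds on $K_V$ can destroy half-integrality even for tree-metric costs [12, Remark 2]. Our method does allow bounds on the edges of a planar network.

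**Theorem 2.1.** *Let $G$ be a connected plane graph, let $V$ be a set of nodes on its outer face, and let $f$ be a proper function on $V$. For $\alpha:E(G)\to\mathbf Z_+$ and $\beta:E(G)\to\mathbf Z_+\cup\{\infty\}$, every vertex of*
$$Q:=\{x\in\mathbf R^{E(G)}\mid \alpha\le x\le\beta,\ \ x(\delta_GU)\ge f(U\cap V)\ \ (U\subseteq V(G))\}$$
*is half-integral.*

This covers the cut relaxations of Steiner forest and of survivable network design when all terminals lie on one face. The proof is in Section 3.

**Application to integer network synthesis.** Let $\mathrm{INSP}[f]$ be $\mathrm{NSP}[f]$ with $x$ required to be integral.

**Theorem 2.2.** *Let $f$ be proper and let $a$ be a Kalmanson metric. If $f$ is even-valued, then $\mathrm{INSP}[f]$ can be solved exactly. Otherwise it can be approximated within a factor $1+1/\kappa$, where $\kappa$ is the least odd value of $f$. The time bounds of Theorem 1.3 apply in both cases.*

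*Proof.* The first case is part of Theorem 1.3. In the second, $f':=2\lceil f/2\rceil$ is proper and even-valued, and $f\le f'\le(1+1/\kappa)f$. An integral optimum of $\mathrm{NSP}[f']$ therefore covers $f$, and costs at most $1+1/\kappa$ times the optimal value of $\mathrm{NSP}[f]$. □

## 3 Proof

We need six lemmas. The first four settle the case where $d_f$ is a tree metric on all of $S$. The fifth treats small instances, and the sixth combines the components.

A set $X$ is *tight* for $x$ if $x(\delta X)=f(X)$, and $x$ is *degree-tight* if all singletons are tight. Writing $x(A,B)$ for the total capacity between $A$ and $B$, we have
$$x(\delta X)+x(\delta Y)=x(\delta(X\cap Y))+x(\delta(X\cup Y))+2x(X\setminus Y,\,Y\setminus X),\tag{3.1}$$
$$x(\delta X)+x(\delta Y)=x(\delta(X\setminus Y))+x(\delta(Y\setminus X))+2x(X\cap Y,\,V\setminus(X\cup Y)).\tag{3.2}$$

Draw the edges of $K_V$ as straight segments. Call $x$ *planar* if no two edges in its support cross. Let $O$ be the set of edges joining consecutive nodes. Let $a_0$ be the cost (1.2) with weight one for every pair of gaps. If $a$ is Kalmanson and $\varepsilon>0$, then $a+\varepsilon a_0$ is *strictly Kalmanson*, meaning that (1.1) is always strict.

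**Lemma 3.1.** *If $f$ is skew-supermodular and the cost is strictly Kalmanson, then every optimal solution of $\mathrm{Int}[f]$ is planar.*

*Proof.* Suppose that an optimal $x$ is positive on $pr$ and $qs$, where $p,q,r,s$ are in cyclic order. Subtract a small amount from $pr,qs$ and add it to $pq,rs$. This lowers the cost, and the only cuts that decrease are those separating $\{p,q\}$ from $\{r,s\}$. So some tight interval $X$ contains $p,q$ and avoids $r,s$. Using $qr,sp$ instead, we obtain a tight interval $Y$ that contains $q,r$ and avoids $s,p$.

Since $X$ and $Y$ are crossing intervals, $X\cap Y$, $X\cup Y$, $X\setminus Y$ and $Y\setminus X$ are intervals. The last term of (3.1) is positive because of $pr$, and that of (3.2) because of $qs$. Hence $f(X)+f(Y)$ exceeds both $f(X\cap Y)+f(X\cup Y)$ and $f(X\setminus Y)+f(Y\setminus X)$, a contradiction. □

A *disc graph* is a connected graph $G$ with $V\subseteq V(G)$, drawn without crossings in the disc and meeting the circle exactly in $V$. Let $G^\circ$ be obtained by adding the $n$ gaps as edges. Let $H$ be the planar dual of $G^\circ$ with the vertex $o$ of the outer face deleted. We identify $E(H)$ with $E(G)$, and each gap with the vertex of $H$ for the inner face that it bounds.

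**Lemma 3.2.** *Let $f$ be normal, let $G$ be a disc graph, and let $x\in\mathbf R_+^{E(G)}$. The following are equivalent:*

(a) *$x(\delta_GU)\ge f(U\cap V)$ for all $U\subseteq V(G)$.*

(b) *This inequality holds whenever $U\cap V$ is an interval.*

(c) *Any two gaps $i,j$ are at distance at least $d_f(i,j)$ in $H$ under the lengths $x$.*

*In particular, every planar feasible solution of $\mathrm{Int}[f]$ belongs to $\mathrm{Cover}(f)$.*

*Proof.* We use the correspondence between minimal cuts of $G^\circ$ and cycles of its dual. Clearly (a) implies (b).

Assume (b). A simple path from $i$ to $j$ in $H$ closes to a cycle through $o$. The corresponding cut $\delta_{G^\circ}U$ contains the gaps $i,j$ and no other gap. So $U\cap V$ is an interval with ends $i,j$, and the path has length $x(\delta_GU)\ge d_f(i,j)$. This proves (c).

Assume (c), and let $U$ violate (a) with $|\delta_GU|$ minimum. Then $U\cap V\ne\emptyset,V$. Suppose that $U$ splits into nonempty sets $U_1,U_2$ with no edge of $G$ between them. Then $\delta_GU$ is the disjoint union of the nonempty sets $\delta_GU_1$ and $\delta_GU_2$. By normality one of $U_1,U_2$ violates (a), contrary to minimality. So $G[U]$ is connected, and by symmetry so is $G-U$.

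Thus $\delta_{G^\circ}U$ is a minimal cut. It contains a gap, so its dual cycle passes through $o$ and uses exactly two gaps $i,j$. The rest of the cycle is a path from $i$ to $j$ in $H$, of length $x(\delta_GU)<f(U\cap V)=d_f(i,j)$. This contradicts (c).

For the last assertion, let $G$ consist of $O$ and the support of the solution. □

A tree metric $d=\sum_{C\in\mathcal C}\lambda(C)1_{\delta C}$ on $S$ has a *reduced* representation. It is obtained by discarding zero terms and merging terms with the same bipartition. The reduced representation corresponds to a tree $\Gamma$ and a map $\varphi:S\to V(\Gamma)$; see [20, Section 13.4]. Each $C$ corresponds to an edge of length $\lambda(C)$ that separates $\varphi(C)$ from $\varphi(S\setminus C)$. Every vertex of degree at most two lies in $\varphi(S)$, so there are $O(n)$ edges. We regard the edges as segments and write $\rho$ for the distance in $\Gamma$. Then $d(i,j)=\rho(\varphi(i),\varphi(j))$.

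**Lemma 3.3.** *Suppose that $d_f$ is a tree metric, realized by $(\Gamma,\varphi)$ as above.*

(1) *If $f$ is evenly-normal, then $\Gamma$ has integer edge-lengths.*

(2) *If $x$ satisfies condition (c) of Lemma 3.2, then $\varphi$ extends to a map $V(H)\to\Gamma$ with $\rho(\varphi(w),\varphi(w'))\le x(e)$ for each edge $e=ww'$ of $H$.*

*Proof.* (1) Fix a gap $i_0$. Every vertex of $\Gamma$ is the median of $\varphi(i_0),\varphi(i),\varphi(j)$ for some gaps $i,j$, possibly equal. Its distance from $\varphi(i_0)$ is
$$\tfrac12\big(d_f(i_0,i)+d_f(i_0,j)-d_f(i,j)\big),$$
which is an integer because $f$ is evenly-normal. Each edge-length is a difference of two such distances.

(2) Let $\mu$ be the distance in $H$. By (c), $\varphi$ is non-expansive on $S$ with respect to $\mu$. We extend it one vertex at a time. For a new vertex $w$, consider the balls with center $\varphi(w')$ and radius $\mu(w,w')$, where $w'$ ranges over the vertices already mapped. They are subtrees, and they meet pairwise by the triangle inequality. By the Helly property of subtrees they have a common point, which we take as $\varphi(w)$. □

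**Lemma 3.4.** *Let $f$ be normal skew-supermodular and let $a$ be Kalmanson. Suppose that $d_f$ is a tree metric with reduced representation $\sum_{C\in\mathcal C}\lambda(C)1_{\delta C}$. For $C\in\mathcal C$, choose a perfect matching $M_C$ on $\partial C$ that minimizes $a(M_C)$ and, subject to this, $a_0(M_C)$. Then*
$$x:=\sum_{C\in\mathcal C}\lambda(C)1_{M_C}\tag{3.3}$$
*is a degree-tight optimal solution of $\mathrm{NSP}[f]$, of cost $\sum_C\lambda(C)\tau(a,\partial C)$. It is integral if $f$ is evenly-normal.*

*Proof.* The number $|I_{ij}\cap\partial C|$ is odd exactly when $C$ separates $i$ from $j$, and in that case $M_C$ meets $\delta I_{ij}$. Summing over $C$ gives $x(\delta I_{ij})\ge d_f(i,j)$. So $x$ is feasible for $\mathrm{Int}[f]$. A node is covered by $M_C$ exactly when $C$ separates its two adjacent gaps, so $x$ is degree-tight.

Put $b:=a+\varepsilon a_0$, with $\varepsilon>0$ so small that $b(M_C)=\tau(b,\partial C)$ for all $C$. We show that $x$ is optimal for $\mathrm{Int}[f]$ with cost $b$.

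Let $y$ be an optimal solution of that problem. It is planar by Lemma 3.1, so its support together with $O$ forms a disc graph $G$ on $V$. By Lemmas 3.2 and 3.3, $\varphi$ extends to $V(H)$ with $\rho(\varphi(w),\varphi(w'))\le y(e)$ for each edge $e=ww'$ of $H$.

Take a point $z\notin\varphi(V(H))$ in the interior of the edge of $\Gamma$ corresponding to $C$. Let $J_z$ be the set of edges $ww'$ of $H$ for which $z$ separates $\varphi(w)$ from $\varphi(w')$. The edges of $G$ at a node $v$, taken in rotation order, form a walk in $H$ between the two gaps adjacent to $v$. This walk uses $J_z$ an odd number of times exactly when $C$ separates those gaps. So $J_z$, viewed in $G$, is a $\partial C$-join.

The points $z$ with $ww'\in J_z$ have total length $\rho(\varphi(w),\varphi(w'))$. Therefore
$$b\cdot y\ \ge\ \int_\Gamma b(J_z)\,dz\ \ge\ \sum_{C\in\mathcal C}\lambda(C)\tau(b,\partial C)\ =\ b\cdot x.$$

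Thus $x$ is optimal for $\mathrm{Int}[f]$ with cost $b$. By Lemma 3.1, $x$ itself is planar, and so $x\in\mathrm{Cover}(f)$ by Lemma 3.2. Hence $x$ is optimal for $\mathrm{NSP}[f]$ with cost $a+\varepsilon a_0$ for all small $\varepsilon>0$, and therefore with cost $a$. Integrality follows from Lemma 3.3 (1). □

**Lemma 3.5.** *Let $f$ be evenly-normal skew-supermodular, let $a$ be a metric, and let $n\le5$. Then $\mathrm{NSP}[f]$ has an integral degree-tight optimal solution.*

*Proof.* Take an optimal $x$ of minimum total capacity. Suppose that $x(\delta\{v\})>f(\{v\})$, and let $u$ be a neighbor of $v$ in the support. Since $x(uv)$ cannot be decreased, some tight set contains $u$ and avoids $v$. Let $X$ be a maximal such set.

Suppose that $v$ has a neighbor $w\notin X$. Subtracting a small amount from $vu,vw$ and adding it to $uw$ lowers the total capacity without raising the cost. So some tight set $Y$ contains $u,w$ and avoids $v$. The edge $uv$ makes the last term of (3.2) positive. Skew-supermodularity then forces $f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$. By (3.1), $X\cup Y$ is tight, contrary to maximality.

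So $X$ contains all neighbors of $v$. By symmetry and normality,
$$x(\delta(X\cup\{v\}))=f(X)-x(\delta\{v\})<f(X)-f(\{v\})\le f(X\cup\{v\}),$$
a contradiction. Hence $x$ is degree-tight.

As $n\le5$, every cut has a side with at most two nodes. The degree-tight members of $\mathrm{Cover}(f)$ therefore form the polytope given by the degree equations and the integer bounds
$$0\le x(uv)\le\tfrac12\big(f(\{u\})+f(\{v\})-f(\{u,v\})\big).$$
Consider the edges with non-integer values at a vertex of this polytope. Their node-incidence vectors are linearly independent, and no node meets exactly one of them. So they form node-disjoint odd cycles, with all values in $\frac12+\mathbf Z$. There is room for at most one such cycle. Exactly one is impossible, because the total capacity $\frac12\sum_vf(\{v\})$ is an integer for evenly-normal $f$. Thus the polytope is integral. □

For $P\subseteq S$ with $|P|\ge2$, contract each interval between consecutive gaps of $P$ to one node. This gives a cyclically ordered node set $V_P$ with gap set $P$. The induced function $f_P$ inherits skew-supermodularity and even normality, and $d_{f_P}$ is the restriction of $d_f$ to $P$. Every member of $\mathrm{Cover}(f)$ contracts to a member of $\mathrm{Cover}(f_P)$.

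The cost $a_h$ induces a Kalmanson metric on $V_{S_h}$, and contraction to $V_{S_h}$ preserves $a_h\cdot x$. We call $\mathrm{NSP}[f_{S_h}]$ with this cost the *$h$-th subproblem*.

**Lemma 3.6.** *Let $f$ be evenly-normal skew-supermodular and let $a$ be as in (1.2). Suppose that every subproblem has an integral degree-tight optimal solution. Then so does $\mathrm{NSP}[f]$, and its optimal value is the sum of those of the subproblems.*

*Proof.* Since $a=\sum_ha_h$, contraction shows that the sum is a lower bound. We construct a solution attaining it. We may assume $n\ge3$.

*Dissection.* Regard the gaps as the corners of a convex polygon, and each interval as the chord between its ends. Two intervals cross exactly when their chords do. Among the chords that cross no member of $\mathcal F$, take a maximal non-crossing set $\mathcal L$. It contains the sides of the polygon and every member of $\mathcal F$ that forms a component by itself. It dissects the polygon into *cells*, which we identify with their sets of corners. We claim:

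(3.4) The map $h\mapsto S_h$ is a bijection from the components with at least two members to the cells with at least four corners.

Let $|\mathcal F_h|\ge2$. We first note that a chord with gaps of $S_h$ strictly on both sides crosses a member of $\mathcal F_h$. Otherwise the chord is not in $\mathcal F_h$, every member of $\mathcal F_h$ lies on one side of it, and both sides occur. This would disconnect $\mathcal F_h$.

Each member of $\mathcal F_h$ is a diagonal of a cell, and crossing diagonals lie in the same cell. So $S_h\subseteq P$ for some cell $P$. A side of the polygon spanned by $S_h$ crosses no member of $\mathcal F_h$. By the preceding paragraph, it crosses no other member of $\mathcal F$ either. By the maximality of $\mathcal L$, it is not a diagonal of $P$. Hence $S_h=P$. By the same paragraph, all diagonals of $P$ that lie in $\mathcal F$ belong to $\mathcal F_h$, so the map is injective.

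Conversely, a cell with at least four corners has a diagonal. By maximality this diagonal crosses a member of $\mathcal F$. That member is a diagonal of the same cell, so it is not in $\mathcal L$, and its component has at least two members. This proves (3.4).

For a cell $P=S_h$ as in (3.4), let $x_P$ be the given solution of the subproblem. For a triangular cell $P$, put
$$x_P(AB):=\tfrac12\big(f(A)+f(B)-f(A\cup B)\big)\qquad(A,B\in V_P,\ A\ne B).\tag{3.5}$$
In both cases $x_P$ is an integral degree-tight member of $\mathrm{Cover}(f_P)$.

*Gluing.* Let $P,P'$ be polygons on opposite sides of a common side, with integral degree-tight feasible solutions $x_P,x_{P'}$. The common side divides $V_{P\cup P'}$ into sets $Y,Y'$. Here $V_P$ arises by contracting $Y'$ to a node $y'$, and $V_{P'}$ arises by contracting $Y$ to a node $y$.

Let $x$ agree with $x_P$ inside $Y$ and with $x_{P'}$ inside $Y'$. Between $Y$ and $Y'$, choose nonnegative integers with
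$$\sum_{v\in Y'}x(uv)=x_P(uy')\quad(u\in Y),\qquad\sum_{u\in Y}x(uv)=x_{P'}(yv)\quad(v\in Y').$$
This transportation problem is solvable, since both prescribed totals equal $f(Y)$. The vector $x$ contracts to $x_P$ and to $x_{P'}$. Hence it is degree-tight, it is tight on $Y$, and it satisfies the constraint of every set that does not cross $Y$.

For an arbitrary $X\subseteq V_{P\cup P'}$, none of $X\cap Y$, $X\cup Y$, $X\setminus Y$, $Y\setminus X$ crosses $Y$. So (3.1), (3.2) and skew-supermodularity give
$$x(\delta X)+x(\delta Y)\ge f(X)+f(Y).$$
As $Y$ is tight, $x$ is feasible.

Adding the cells one at a time, we obtain an integral degree-tight $x\in\mathrm{Cover}(f)$ that contracts to every $x_P$. It is optimal for each subproblem in (3.4). It is tight on all of $\mathcal L$, so it also attains the optimal value $l(X)f(X)$ of each component $\{X\}$. □

**Proof of Theorem 1.2.** Apply Lemma 3.4 to each subproblem, and then Lemma 3.6. This proves (2). It also gives the formula in (1), with $\partial C$ and $\tau$ computed in $V_{S_h}$.

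It remains to compare the two meanings of $\tau(a_h,\partial C)$. A node of $V_{S_h}$ belongs to the boundary of $C\subseteq S_h$ exactly when it contains an odd number of nodes of $\partial C\subseteq V$. So a join in $V$ contracts, modulo two, to a join in $V_{S_h}$ of no greater cost. Conversely, a join in $V_{S_h}$ lifts at the same cost, since $a_h$ vanishes inside each contracted interval. The two values agree, which proves (1). The running time is verified next. □

**Algorithm for Theorem 1.2.**

**step 1:** Construct $\mathcal L$ and its cells.

**step 2:** For each triangular cell, define $x_P$ by (3.5).

**step 3:** For each other cell $P=S_h$, compute $d_f$ on $P$, its tree $\Gamma$, and the cost $a_h$ on $V_P$.

**step 4:** For these cells, compute the matchings $M_C$ and define $x_P$ by (3.3).

**step 5:** Glue the solutions $x_P$ as in Lemma 3.6.

Number the gaps in cyclic order. Two-dimensional prefix sums determine all chords crossing no member of $\mathcal F$ in $O(n^2)$ time. Scan these chords $ij$, $i<j$, by increasing $i$. Accept $ij$ unless an accepted chord with smaller left end has its right end strictly between $i$ and $j$. For each $i$ this test is a single threshold on $j$, so step 1 takes $O(n^2)$ time. Step 2 takes $O(n\theta)$ time.

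For a cell with $p$ corners, step 3 takes $O(p^2\theta)$ time. The tree is reconstructed from its metric in $O(p^2)$ time [21], and $a_h$ is again computed by prefix sums.

In step 4 we may minimize the strictly Kalmanson cost $a_h+p^{-3}a_0$, since $a_h$ is integral and a matching on $V_P$ has $a_0$-cost less than $p^3$. A minimum matching for this cost has no crossing edges. So if the nodes of $\partial C$ are colored alternately red and blue, it joins opposite colors. We now use the algorithm of Buss and Yianilos [2]. Given $N$ cyclically ordered nodes, half of each color, it finds a minimum red–blue perfect matching in $O(N\log N)$ time, provided that uncrossing two red–blue edges never increases the cost. This condition follows from (1.1). There are $O(p)$ matchings, so step 4 takes $O(p^2\log p)$ time for the cell.

Step 5 solves $O(n)$ transportation problems, each greedily in $O(n)$ time. Finally, $\sum_P(|P|-2)=n-2$ gives $\sum_P|P|^2=O(nk)$. The total is $O(nk(\theta+\log k)+n^2)$.

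**Proof of Theorem 1.3.** By (1.3), Lemma 3.4 applies to the whole instance. The coefficients in (1.3) are half-integral, and they remain so after reduction. This proves (1) and (2). Steps 3 and 4, applied with $P=S$ and cost $a$, take $O(n^2(\theta+\log n))$ time.

For $f=R$, number the nodes so that gap $i$ follows node $i$. For $i<j$, the value $d_R(i,j)$ is the larger of
$$\max\{r_{uv}\mid u\le i<v\le j\}\quad\text{and}\quad\max\{r_{uv}\mid i<u\le j<v\}.$$
Each of these two tables is computed by two passes of running maxima, in $O(n^2)$ time. □

**Proof of Theorem 1.4 (1) and (2).** Among the optimal solutions of $\mathrm{Int}[f]$, take $x$ minimizing $a_0\cdot x$. It is found by solving two linear programs with $O(n^2)$ variables and constraints. Since the feasible region has finitely many vertices and the costs are nonnegative, $x$ is also optimal for $a+\varepsilon a_0$ when $\varepsilon>0$ is small. By Lemmas 3.1 and 3.2, $x\in\mathrm{Cover}(f)$. This proves (1).

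For (2), apply Lemma 3.5 to the subproblems with $|S_h|\le5$ and Lemma 3.4 to the others. Then apply Lemma 3.6. □

**Proof of Theorem 1.4 (3).** Both examples use the following construction, in which $n\ge3$.

(3.6) Let $\mathcal L$ be a cross-free family of intervals. Let $y\in\mathbf R^{E(K_V)}$ be nonnegative outside $O$, with $y(\delta X)\in2\mathbf Z$ for $X\in\mathcal L$. Then there are an integer $K$ and an even-valued normal skew-supermodular $f$ such that $x^*:=y+K1_O$ lies in $\mathrm{Cover}(f)$ and is tight on $\mathcal L$.

To prove this, put $W:=\sum_e|y(e)|$ and fix an even integer $N\ge3W$. Represent $\mathcal L$, together with all singletons, by a tree $T$ with leaf set $V$. Give the edge representing $X\in\mathcal L$ the capacity $N-y(\delta X)$, and give every other edge the capacity $2N$. Let $g(X)$ be the minimum capacity of a cut in $T$ separating $X$ from $V\setminus X$. Then $g$ is even-valued, symmetric and submodular.

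Every nonempty cut of $T$, other than a single edge from $\mathcal L$, has capacity at least $2N-2W\ge N+W$. So $g(X)=N-y(\delta X)$ for members of $\mathcal L$ and their complements, and $g(X)\ge N+W$ for all other $X\ne\emptyset,V$. Define
$$f(X):=2K+N-g(X)\qquad(X\ne\emptyset,V).$$
Choose $K\ge W$ so large that these values are positive and within a factor two of each other. Then $f$ is normal. Skew-supermodularity follows from the submodularity of $g$ for crossing pairs, and from symmetry for all other pairs. We have $x^*\ge0$. On $\mathcal L$ we have $f(X)=2K+y(\delta X)=x^*(\delta X)$, and on all other nontrivial cuts $f(X)\le2K-W\le x^*(\delta X)$. This proves (3.6).

*Six nodes.* Let $V=\{1,\dots,6\}$, $A=\{1,2,3\}$, $Y=\{6,1\}$ and $Z=\{3,4\}$. Let $\mathcal L$ consist of $Y$, $Z$ and the singletons. Put
$$y(16)=1,\qquad y(12)=y(13)=y(46)=y(56)=\tfrac12,\qquad y(23)=y(45)=-\tfrac12,$$
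and $y=0$ elsewhere. All values $y(\delta X)$ for $X\in\mathcal L$ are $0$ or $2$. Take $f$ and $x^*$ from (3.6), and let $a:=1_{\delta A}+\sum_{X\in\mathcal L}1_{\delta X}$. Every $x\ge0$ satisfies
$$x(\delta A)\ge x(16)+x(34)=\frac12\Big(\sum_{v\in Y\cup Z}x(\delta\{v\})-x(\delta Y)-x(\delta Z)\Big),$$
with equality for $x^*$. So $a\cdot x$ is at least a combination of the values $x(\delta X)$, $X\in\mathcal L$, with all coefficients positive, and equality holds for $x^*$.

It follows that $x^*$ is optimal, and that every optimal $x$ is tight on $\mathcal L$ and has $x(\delta A)=x^*(\delta A)=2K+1$. All degrees of such an $x$ are even integers. If $x$ were integral, all its cuts would be even. Hence no optimal solution is integral.

*Large denominators.* Draw a path $s_0,t_0,s_1,t_1,\dots,s_M,t_M$ from left to right. Below each $s_\nu$ attach three leaves, the leftmost called $i_\nu$. Above each $t_\nu$ attach four leaves, the leftmost called $j_\nu$ and the rightmost $j'_\nu$. A *triple* consists of the three leaves at some $s_\nu$, or of the three leftmost leaves at some $t_\nu$.

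Take the $7(M+1)$ leaves of this plane tree, in cyclic order, as the gaps. Each tree edge divides the gaps into two arcs, which meet at two nodes. Identify it with the edge of $K_V$ joining these nodes. The resulting edges are distinct and form a disc graph $G$ on $V$, in which the leaf edges form $O$. The edges of $G$ in $\delta I_{ij}$ are those on the tree path from $i$ to $j$.

Let $\mathcal L$ consist of the intervals with the following pairs of ends:

* all pairs inside a triple;
* $i_\nu j'_\nu$ for $0\le\nu\le M$;
* $i_\nu i_{\nu+1}$ and $j'_\nu j_{\nu+1}$ for $0\le\nu<M$;
* $j_Mj'_M$.

No two of these chords cross. For a vector on $E(G)$, write $z_\nu,q_\nu,p_\nu$ for its values on $s_\nu t_\nu$, $t_\nu s_{\nu+1}$, $t_\nu j'_\nu$, respectively.

A vector on $E(G)$ is determined by its cut values on $\mathcal L$. Indeed, suppose these values vanish. The pairs inside the triples force the value zero on the leaf edges of the triples. The remaining cut values are then
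$$z_\nu+p_\nu,\qquad z_\nu+q_\nu,\qquad p_\nu+q_\nu+z_{\nu+1},\qquad p_M.\tag{3.7}$$
Their vanishing gives $z_{\nu+1}=2z_\nu$ and $z_M=0$, so the vector is zero.

Define $y$ by $z_\nu:=2^{\nu+1-M}$, $q_\nu:=2-z_\nu$, $p_\nu:=-z_\nu$, and zero elsewhere. The quantities (3.7) equal $0,2,2,-2$, and $y$ is negative only on $O$. Take $f$ and $x^*$ from (3.6). Let $c$ be the restriction of $\sum_{X\in\mathcal L}1_{\delta X}$ to $E(G)$, and let $a$ be the shortest-path metric of $(G,c)$. It is Kalmanson, because paths in a disc graph between interleaved pairs of nodes must meet.

Let $x$ be optimal. Move the capacity of each edge onto one shortest path of $G$ between its ends, and call the result $x'$. No cut decreases, so
$$\sum_{X\in\mathcal L}f(X)\le c\cdot x'=a\cdot x\le a\cdot x^*\le c\cdot x^*=\sum_{X\in\mathcal L}f(X).$$
Thus $x'$ is tight on $\mathcal L$, and therefore $x'=x^*$. So $x^*(s_0t_0)=2^{1-M}$ is a sum of coordinates of $x$. Every common denominator of $x$ is then divisible by $2^{M-1}$. □

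**Proof of Theorem 2.1.** Draw $G$ as a disc graph. After doubling the data, it suffices to show that each vertex $x$ of $Q$ is integral when $f$, $\alpha$ and the finite values of $\beta$ are even.

Choose a cost $c$ whose unique minimizer over $Q$ is $x$. If $c(e)<0$, then $x(e)=\beta(e)$. In that case replace $\alpha(e)$ by $\beta(e)$ and $c(e)$ by $0$, which leaves $x$ the unique minimizer. So we may assume $c\ge0$.

By (1.3) and Lemma 3.3 (1), the tree $\Gamma$ of $d_f$ has integer edge-lengths. If it is a single point, then $Q$ is a box by Lemma 3.2 and we are done. Otherwise subdivide $\Gamma$ into unit edges, and properly color its vertices black and white. For $p\in\Gamma$, let $\omega(p)\in[0,1]$ be the distance to a nearest white vertex. For $t\in(0,1)$, let $p_t$ be the black end of an edge containing $p$ if $t<\omega(p)$, and the white end otherwise. This rounding fixes all vertices. We claim:

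(3.8) For $p,q\in\Gamma$, the mean of $\rho(p_t,q_t)$ over $t\in(0,1)$ is $\rho(p,q)$. Moreover, there is an integer $\gamma$ with $2\gamma\le\rho(p_t,q_t)\le2\gamma+2$ for all $t$.

This is immediate if $p,q$ lie on one edge. Otherwise let $p',q'$ be the mutually nearest ends of their edges, and put $D:=\rho(p',q')$. Then $\rho(p_t,q_t)=D+\xi+\eta$, where $\xi,\eta\in\{0,1\}$ indicate $p_t\ne p'$ and $q_t\ne q'$. Their means are $\rho(p,p')$ and $\rho(q,q')$, which gives the first assertion.

The second assertion is clear for even $D$. For odd $D$, say $p'$ is white and $q'$ is black. Then $\xi=1$ exactly when $t<\omega(p)$, and $\eta=1$ exactly when $t\ge\omega(q)$. So either $\xi+\eta\le1$ for all $t$, or $\xi+\eta\ge1$ for all $t$. The distance is thus confined to two consecutive integers, and (3.8) follows.

By Lemma 3.2, we can extend $\varphi$ as in Lemma 3.3 (2). For an edge $e=ww'$ of $H$, put
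$$y(e):=\rho(\varphi(w),\varphi(w')),\qquad y_t(e):=\rho(\varphi(w)_t,\varphi(w')_t),\qquad x_t(e):=\max\{y_t(e),\alpha(e)\}.$$
The vector $x_t$ is integral. The rounding fixes $\varphi(S)$, so $y_t$ satisfies condition (c) of Lemma 3.2 by the triangle inequality. Hence $x_t$ satisfies all cut constraints.

We have $y\le x\le\beta$, and the finite values of $\beta$ are even. By (3.8), $y_t\le\beta$ for almost every $t$, and so $x_t\in Q$ for almost every $t$. Since $\alpha(e)$ is even, the function $\max\{\cdot,\alpha(e)\}$ is affine on each interval $[2\gamma,2\gamma+2]$. By (3.8) again, the mean of $x_t$ is $\max\{y,\alpha\}\le x$. So some $x_t\in Q$ satisfies $c\cdot x_t\le c\cdot x$. By uniqueness $x=x_t$, which is integral. □

**Remark 3.7.** For a fixed cyclic order, Kalmanson metrics are the only metrics for which the formula of Theorem 1.3 (1) holds for all flow-requirements. Take four nodes $p,q,r,s$ in cyclic order, with requirement two between them and zero elsewhere. The formula gives the length of the tour $pqrs$. The other two tours on these nodes are feasible, so they are no shorter. This is (1.1).
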